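# Point Predictions Can Calibrate Latent Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can be trained together with a distribution over its unobserved graph. Manenti, Zambon and Alippi showed that optimal point predictions need not come with a correct, or *calibrated*, graph distribution. They also showed that matching entire output distributions gives calibration when the network is known. We prove that for tanh message-passing networks neither the output distribution nor knowledge of the network is needed. Suppose that edges are independent, every node has at least two possible neighbors, and the true weights avoid an explicit null set. Then every tanh network, of any depth and width, that attains the optimal mean squared error does so with exactly the true edge probabilities. When the architecture is known, we allow arbitrary dependence between edges and determine exactly what squared error identifies. On bounded-degree graphs, we prove a calibration rate of $\sqrt{\log(nN)/n}$ for $n$ samples and $N$ nodes. The activation matters: with sufficiently large ReLU networks, almost every matrix of edge probabilities is optimal.

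## 1. Introduction

Graph neural networks (GNNs) make predictions by passing messages along edges. When the edges are unknown, graph structure learning fits a distribution over graphs together with the network. The learned edge probabilities are often read as statements about the system that produced the data. No graph is ever observed, so this reading needs a theoretical justification.

Manenti et al. (2025) posed this problem as *calibration* of the latent distribution. They gave an example in which a point-prediction loss does not calibrate. They then proved that a loss on the full output distribution does, provided that the learner uses the true network and that the output determines the graph on a set of inputs of positive probability.

Their counterexample concerns absolute error. Squared error behaves differently in their experiments: it recovers edge probabilities to within $0.025$ on average, against $0.009$ for their best distributional loss and over $0.08$ for earlier losses. This raises the question of whether the conditional mean alone determines the uncertainty of the graph. One might expect it not to. The mean averages over the graph, and an unknown network might treat a frequent weak edge like a rare strong one.

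We answer this question for the GNN of Morris et al. (2019). Our contributions are the following.

1. We identify two cases where point predictions fail. Quantile losses almost never calibrate a noiseless model. With ReLU networks of unrestricted size, almost every edge-probability matrix attains the optimal squared error [Section 4].
2. We prove that squared error calibrates independent edges when the network is an unknown tanh GNN, whatever the size of the learner. Two possible neighbors per node suffice, and one does not [Section 5.1].
3. For a known architecture with unknown weights and arbitrarily dependent edges, we characterize all optimal models [Section 5.2].
4. We prove that least squares calibrates bounded-degree graphs of unknown support from a number of samples logarithmic in the number of nodes [Section 5.3].

The identifiability results concern only the conditional mean, so they need no model of the observation noise. They also cover binary labels, for which the output generally cannot determine the graph.

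## 2. Related Work

**Graph structure learning.** Random latent graphs are trained jointly with a predictor by Kipf et al. (2018), Franceschi et al. (2019) and Cini et al. (2023), among others. Pan et al. (2023) discuss ambiguities in graphs learned in this way. The closest work is that of Manenti et al. (2025), whose formulation we adopt.

**Identifiability with unknown mechanisms.** Liu et al. (2026) identify a fixed weighted graph together with the interaction kernels of a particle system. Balsells-Rodas et al. (2023) identify the regimes of a switching system from the distribution of its trajectories. Here the graph is redrawn for every sample, acts through several nonlinear layers, and is seen only through a mean.

**Identifiability of tanh networks.** A tanh network is determined by its input-output map, up to evident symmetries and redundancies. This is due to Sussmann (1992) for one hidden layer, Fefferman (1994) for generic deep networks, and Vlačić and Bölcskei (2021) in general. Infinitesimal versions were proved by Bioli et al. (2026) and Grohs and Trödler (2026). Our Lemma A.1 is a form of these results. We derive it from a theorem of Ax (1971) to have the exact statement that we need.

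The mean of a random-graph GNN is itself a large tanh network, so these results determine its reduced form. They do not determine the graph distribution. A learner's neuron at one node and graph may equal, or cancel, a neuron at another node and graph, and Section 5.1 shows that this can destroy calibration. Our main proof controls these coincidences.

We know of no earlier result that identifies a latent graph distribution from the conditional mean of an unknown deep network.

## 3. Problem Formulation

Graphs are directed, have $N$ nodes and have no self-loops. We write $A_{ij}=1$ when $j$ sends messages to $i$, and set $\mathcal N_i(A)=\{j:A_{ij}=1\}$. Given inputs $x\in\mathbb R^{N\times d}$, a network of depth $L\ge1$ starts from $h_i^0=x_i$ and computes

$$
z_i^t=W_th_i^{t-1}+\gamma_{|\mathcal N_i(A)|}\,U_t\!\!\sum_{j\in\mathcal N_i(A)}\!\!h_j^{t-1}+b_t,\qquad h_i^t=\tanh z_i^t,\qquad f_\psi(x,A)_i=v^\top h_i^L+c. \tag{1}
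$$

The weights are $\psi=((W_t,U_t,b_t)_{t\le L},v,c)$. The numbers $\gamma_s>0$ are fixed: $\gamma_s=1$ gives sum aggregation and $\gamma_s=1/s$ gives mean aggregation. The *architecture* consists of the depth and the widths. Two weight vectors are *equivalent* if they differ by permutations and sign changes of hidden channels, compensated in the next layer. Equivalent weights compute the same function.

The data satisfy

$$
A\sim P^*\ \text{independently of }x,\qquad \mathbb E[y\mid x,A]=f_{\psi^*}(x,A),\qquad \mathbb E\|y\|^2<\infty .
$$

The noise may depend on $x$ and $A$ and may be correlated across nodes. Only $(x,y)$ is observed.

**Assumption 3.1.** The input $x$ has a density. All entries of $v^*$, $W_t^*$ and $U_t^*$ are nonzero. In each layer, the numbers $|(W_t^*)_{k1}|$ are distinct, and none of them equals any $\gamma_s|(U_t^*)_{k'1}|$ with $s\geq1$.

The conditions on the weights hold almost everywhere in every architecture, including those of width one. We impose no such conditions on the learner.

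**Optimal point predictions.** A model $(P,\psi)$ predicts $m^{P,\psi}(x)=\mathbb E_{A\sim P}f_\psi(x,A)$. Writing $m^*=m^{P^*,\psi^*}$, its loss is

$$
\mathcal L^{point}(P,\psi)=\mathbb E\|y-m^{P,\psi}(x)\|^2=\mathbb E\|y-m^*(x)\|^2+\mathbb E\|m^{P,\psi}(x)-m^*(x)\|^2 .
$$

We call the model *optimal* if the last term vanishes. For tanh networks, analyticity and Assumption 3.1 then give $m^{P,\psi}=m^*$ everywhere. Note that the average over graphs is inside the square. Two independent draws $A,A'\sim P$ give the unbiased estimate $\langle y-f_\psi(x,A),\,y-f_\psi(x,A')\rangle$ of this loss.

**Calibration.** The model is *calibrated* if $P=P^*$. We write $P^\theta$ for the distribution with independent entries $A_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$, where $\theta_{ij}\in[0,1]$.

The *view* $C_i^t(A)$ is the set of pairs $(j,\mathcal N_j(A))$ over all nodes $j$ that have a path of length at most $t-1$ to $i$. The view $C_i^0$ is empty. The output at node $i$ depends on $A$ only through $C_i^L(A)$. We denote the law of this view by $\mu_i$ under $P$ and by $\mu_i^*$ under $P^*$.

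## 4. Where Point Predictions Fail

The counterexample of Manenti et al. (2025) is an instance of a general property of quantiles.

**Proposition 4.1.** *Fix $\tau\in(0,1)$. Almost every $\theta^*$ has a neighborhood on which, for every function $f$, input $x$ and node $i$, the lower $\tau$-quantile of $f(x,A)_i$ under $P^\theta$ does not depend on $\theta$.*

Thus absolute error almost never calibrates a noiseless model, even with a known network. Squared error can fail for a different reason, which is the flexibility of the learner.

**Theorem 4.2.** *Let $N\ge3$ and $x\in[0,1]^{N\times d}$, and use sum aggregation. The following hold for almost every $\theta$.*

*(a) For every function $m$ with values in $\mathbb R^N$ computed by a ReLU multilayer perceptron, some network (1) with ReLU in place of tanh satisfies $m^{P^\theta,\psi}=m$.*

*(b) Every continuous $m$ is a uniform limit of means $m^{P^\theta,\psi}$ of tanh networks.*

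The mean of a ReLU GNN under any graph distribution is a ReLU perceptron. By (a), almost every $\theta$ is therefore exactly optimal for such data, given a large enough learner. Both results are proved in Appendix C.

## 5. Calibration from the Mean Alone

### 5.1. Learners of Any Size

By Theorem 4.2(b), tanh networks can approach the optimal loss with almost any $\theta$. Our main theorem says that they attain it only with the true one.

**Theorem 5.1.** *Let Assumption 3.1 hold, let $P^*=P^{\theta^*}$, and suppose that every row of $\theta^*$ has at least two nonzero entries. For every $\theta$ and every tanh network $\psi$, of any depth and widths,*

$$
(P^\theta,\psi)\text{ is optimal}\quad\Longrightarrow\quad\theta=\theta^* .
$$

The proof is in Appendix A.2. Its starting point is that an identity between tanh networks survives when the biases are removed and tanh is replaced by arbitrary odd maps, which may be discontinuous and vector-valued. We choose maps that recognize prescribed neighborhoods. After this replacement every network, including the unknown learner, computes a constant multiple of the indicator of one and the same event. Comparing two events that differ in one edge eliminates the constant.

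Two examples show the limits of the theorem.

*One possible neighbor is not enough.* Let $\theta^*$ equal $q\in(0,1)$ on a directed cycle with $N>L$ nodes, and zero elsewhere. Then $m_i^*=\sum_{r=0}^Lp_rF_r(x_i,\dots,x_{i-r})$, where $F_r$ is the true output at the end of a path with $r$ edges, $p_r=q^r(1-q)$ for $r<L$, and $p_L=q^L$. Give the learner $L+1$ copies of the true channels. Let copy $r\geq1$ aggregate copy $r-1$ of the neighbor, and let copy $0$ aggregate nothing. On the deterministic cycle, copy $r$ computes $F_r$. So the deterministic cycle is optimal for every $q$.

*A wider learner must keep its edges independent.* Let $P=\frac12P^*+\frac12\delta_0$, where $0$ is the empty graph. The network $2f_{\psi^*}(x,A)-f_{\psi^*}(x,0)$ has twice the true widths, and its mean under $P$ is $m^*$.

### 5.2. Dependent Edges

When the learner has the true architecture, edge independence is unnecessary.

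**Theorem 5.2.** *Let Assumption 3.1 hold. Let $P^*$ be any distribution under which some node has at least two neighbors with positive probability. For every distribution $P$ and all weights $\psi$ of the true architecture,*

$$
(P,\psi)\text{ is optimal}\quad\Longleftrightarrow\quad
\begin{cases}\psi\text{ is equivalent to }\psi^*,\\ \mu_i=\mu_i^*\text{ for every node }i.\end{cases}
$$

The proof is in Appendix A.3. Squared error therefore recovers the network, all edge probabilities, and all dependence among edges within a view. If some view almost surely contains every row of $A$, it recovers $P^*$ itself. The only information lost is how the views of different nodes are coupled.

### 5.3. Finite-Sample Calibration

Call a distribution *$D$-sparse* if each node has at most $D$ possible neighbors under it. The learner is not told which nodes these are. Given $n$ independent samples, let $\widehat{\mathcal L}_i$ be the empirical mean squared error at node $i$, and put

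$$
\widehat\Delta_i(P,\psi)=\widehat{\mathcal L}_i(P,\psi)-\widehat{\mathcal L}_i(P^*,\psi^*).
$$

Let $\operatorname{dist}(\psi,\psi^*)$ be the Euclidean distance up to equivalence.

**Theorem 5.3.** *Let Assumption 3.1 hold and let $P^*$ be $D$-sparse. Let the node features be independent with a common law $\nu$ of finite second moment. Suppose that $\mathbb E[e^{\lambda(y_i-m_i^*(x))}\mid x]\le e^{\lambda^2M^2/2}$ for all $i$ and $\lambda$. Fix $\eta>0$, a learner architecture, and a compact set $\Psi$ of its weights. With probability at least $1-\delta$, the following hold for all nodes $i$, all $D$-sparse $P$ and all $\psi\in\Psi$.*

*(a) If the architecture is the true one and $P^*(|\mathcal N_i|\ge2)\ge\eta$, then*

$$
\|\mu_i-\mu_i^*\|_1^2+\operatorname{dist}(\psi,\psi^*)^2\le K_1\widehat\Delta_i(P,\psi)+K_2\frac{\log(nN/\delta)}n .
$$

*(b) Let the architecture be arbitrary. Suppose that $P=P^\theta$, $P^*=P^{\theta^*}$, and every row of $\theta^*$ has two entries at least $\eta$. If $\widehat\Delta_i(P,\psi)\le0$ and $n\ge K_\varepsilon\log(N/\delta)$, then $\max_j|\theta_{ij}-\theta^*_{ij}|\le\varepsilon$.*

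*The constants depend only on $D,\eta,M,\nu,\gamma,\psi^*,\Psi$ and, in (b), on $\varepsilon$.*

The proof is in Appendix B. Suppose that the hypothesis of (a) holds at every node and that the model class contains the truth. Summing (a) over the nodes shows that ordinary least squares has average squared calibration error $O(\log(nN/\delta)/n)$. Fitting each node separately gives the same bound at every node simultaneously. Up to the constant and the $\log n$ term, this is the accuracy of edge frequencies computed from $n$ directly observed graphs.

## 6. The Benchmark Revisited

We report no new experiments, but the analysis bears on those of Manenti et al. (2025). Their benchmark uses

$$
y_i=\tanh\Big(\sum_j\big(A_{ij}\psi_1^*+\mathbf 1[(A^2)_{ij}\ne0]\,\psi_2^*\big)^\top x_j\Big),
$$

with linearly independent $\psi_1^*,\psi_2^*$. The linear form inside tanh determines row $i$ of $A$, and no two nonzero forms of this kind are opposite. By Lemma A.1, the mean determines the probability of each nonzero form, and hence the law of the row.

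So with the network fixed at the truth, as in their calibration theorem, squared error also has $\theta^*$ as its unique minimizer. This suggests that the gap they measure between squared error and distributional losses reflects statistical or optimization efficiency.

## 7. Conclusions

For tanh GNNs, the conditional mean determines the probabilities of latent edges even when the network is unknown. With the true architecture, it also determines the weights and the law of every view, at a nearly parametric rate. For ReLU learners of unrestricted size, optimal squared error excludes almost no edge probabilities.

The guarantees concern models that fit the data well, and we do not prove that gradient descent finds them. The constants in Theorem 5.3 come from compactness and may be large. Theorem 4.2(b) shows that stability cannot be uniform in the size of the learner.

## A. Proofs of the Identifiability Results

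### A.1. Tanh neurons satisfy only the sign relation

Let $\mathcal V_0$ be the space of linear forms in $x$. Let $\mathcal V_t$ be the span of the *level-$t$ neurons* $\tanh z$, where $z\in\mathbb R+\mathcal V_{t-1}$ is nonconstant. Let $\mathcal R_t$ be the unital algebra generated by $\mathcal V_0,\dots,\mathcal V_t$. For any network and any fixed graph, each coordinate of $h_i^t$ lies in $\mathbb R+\mathcal V_t$.

We use the following case of Ax (1971, Theorem 3). If real-analytic functions $\zeta_1,\dots,\zeta_s$ on $\mathbb R^{Nd}$ are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta_1,\dots,\zeta_s,e^{\zeta_1},\dots,e^{\zeta_s})\ge s+\operatorname{rank}(\partial\zeta/\partial x),
$$

where the rank is the generic rank of the Jacobian.

**Lemma A.1.** *Let $t\geq1$, and let $z_1,\dots,z_r\in\mathbb R+\mathcal V_{t-1}$ be nonconstant with $z_a\ne\pm z_b$ for $a\ne b$. If $g_0,g_a,\tilde g_a\in\mathcal R_{t-1}$ satisfy*

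$$
g_0+\sum_a\big(g_a\tanh z_a+\tilde g_a\tanh' z_a\big)=0, \tag{2}
$$

*then all of them vanish. In particular, the sum $\mathbb R\oplus\mathcal V_0\oplus\dots\oplus\mathcal V_t$ is direct.*

*Proof.* We use induction on $t$, so the sum up to $\mathcal V_{t-1}$ is direct.

The functions in (2) are built recursively from finitely many neurons. For $q\le t-1$, let $\Gamma_q\subset\mathcal V_q$ be the additive group generated by the $\mathcal V_q$-components of the arguments of those neurons that have level $q+1$. Add the coordinates of $x$ to the generators of $\Gamma_0$. Each $\Gamma_q$ is finitely generated and torsion-free, so it has a $\mathbb Z$-basis. By directness, the union $\zeta_1,\dots,\zeta_s$ of these bases is linearly independent over $\mathbb Q$ modulo constants. Its Jacobian has rank $Nd$.

Put $\omega_j=e^{2\zeta_j}$. Since $\tanh z=1-2/(1+e^{2z})$, each neuron involved is a rational function of $\omega$. Hence each $\zeta_j$ lies in $\mathbb R(x,\omega)$. Ax's theorem, applied to the $2\zeta_j$, shows that the $Nd+s$ functions $x,\omega$ are algebraically independent.

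Let $\omega'$ consist of the $\omega_j$ that come from $\Gamma_{t-1}$. The coefficients in (2) are rational in $x$ and the other $\omega_j$. Moreover, $e^{2z_a}=c_a(\omega')^{u_a}$ for some $c_a>0$ and some nonzero integer vector $u_a$. So (2) remains true when $\omega'$ is replaced by indeterminates.

Choose an integer vector $w$ that is not orthogonal to any $u_a$ or to any nonzero $u_a\pm u_b$. Replacing $z_a$ by $-z_a$ where necessary, assume that $n_a=w\cdot u_a>0$. The pairs $(n_a,c_a)$ are distinct. Substituting $\omega'_j=T^{w_j}$ gives, for each fixed $x$, an identity of rational functions of $T$:

$$
g_0(x)+\sum_a\left[g_a(x)\Big(1-\frac2{1+c_aT^{n_a}}\Big)+\tilde g_a(x)\frac{4c_aT^{n_a}}{(1+c_aT^{n_a})^2}\right]=0 .
$$

Suppose that some index has $(g_a(x),\tilde g_a(x))\ne0$, and take such an $a$ with $n_a$ maximal. Its term has a pole at $T_0=c_a^{-1/n_a}e^{\mathrm i\pi/n_a}$. No other nonzero term has a pole there: if $n_b<n_a$ then $T_0^{n_b}$ is not real, and if $n_b=n_a$ then $c_b\ne c_a$. This is a contradiction. So all $g_a,\tilde g_a$ vanish, and then $g_0=0$. It follows that $\mathcal V_t\cap\mathcal R_{t-1}=\{0\}$, which gives directness. ∎

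Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$.

**Corollary A.2.** *Let $\sigma_1,\dots,\sigma_L:\mathbb R^N\to\mathbb R^N$ be arbitrary odd maps. There are linear maps $\Phi_t:\mathbb R\oplus\mathcal V_t\to\mathbb R^N$ that vanish on constants and satisfy*

$$
\Phi_0(x_{p,k})=\mathbf 1[k=1]\,e_p,\qquad \Phi_t(\tanh z)=\sigma_t(\Phi_{t-1}z)\quad\text{for all }z\in\mathbb R\oplus\mathcal V_{t-1}.
$$

*Proof.* Choose one $z$ from each nonconstant pair $\{z,-z\}$. By Lemma A.1, the corresponding functions $\tanh z$ form a basis of $\mathcal V_t$. Define $\Phi_t$ on this basis by the formula. Oddness gives the formula for $-z$. For constant $z$, both sides are zero. ∎

### A.2. An optimal learner of any size is calibrated

*Proof of Theorem 5.1.* Fix distinct nodes $i,l$. We show that $\theta_{il}=\theta^*_{il}$.

**Step 1: choosing the odd maps.** Fix $\epsilon\in\{0,1\}$, and let $G_a=\{j:\theta^*_{aj}>0\}$. Put

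$$
Q_a=R_a=G_a\quad(a\ne i),\qquad Q_i=G_i\setminus\{l\},\qquad R_i=\begin{cases}Q_i,&\epsilon=0,\\ Q_i\cup\{l\},&\epsilon=1.\end{cases}
$$

Thus $|Q_i|\ge1$, and $|Q_a|\ge2$ for $a\ne i$. Let $\alpha_t=(W_t^*)_{11}$ and $\beta_t=(U_t^*)_{11}$. A *pattern of node $a$* in layer $t$ is a vector

$$
\alpha_te_a+\gamma_{|R_a|}\beta_t\sum_{j\in S}e_j,
$$

where $S=R_a$ if $t=1$, and $Q_a\subseteq S\subseteq R_a$ if $t\ge2$. Let $\sigma_t$ send each pattern of $a$ to $e_a$, its negative to $-e_a$, and all other vectors to zero. By Assumption 3.1, the two coefficients in a pattern are nonzero and differ in absolute value. So $\sigma_t$ is well defined and odd.

**Step 2: the effect on an arbitrary network.** Consider any network of depth $L$ and any graph $A$. Give each neuron the *label* $\lambda^t_{p,k}=\Phi_t(h^t_{p,k}(\cdot,A))$, which is either zero or a signed basis vector.

Define a vector $s^t$, indexed by the channels of layer $t$, as follows. Set $s^0_k=\mathbf 1[k=1]$. Set $s^t_k=\pm1$ if

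$$
\big((W_ts^{t-1})_k,\,(U_ts^{t-1})_k\big)=\pm(\alpha_t,\beta_t),
$$

and $s_k^t=0$ otherwise. These vectors depend on neither $A$ nor $\epsilon$. Also define sets of nodes

$$
X_0=\{1,\dots,N\},\qquad X_t=\{a\in X_{t-1}:\ \mathcal N_a(A)=R_a,\ Q_a\subseteq X_{t-1}\}.
$$

These sets do not depend on the network. We claim that

$$
\langle\lambda^L_{i,k},e_i\rangle=s_k^L\,\mathbf 1[i\in X_L]. \tag{3}
$$

Call layer $t$ *clean* if $\lambda^t_{p,k}=s_k^t\mathbf 1[p\in X_t]e_p$ for all $p$ and $k$. Layer $0$ is clean. If layer $t-1$ is clean, Corollary A.2 gives $\lambda^t_{p,k}=\sigma_t(q)$, where

$$
q=\mathbf 1[p\in X_{t-1}]\,(W_ts^{t-1})_k\,e_p+\gamma_{|\mathcal N_p(A)|}(U_ts^{t-1})_k\sum_{j\in\mathcal N_p(A)\cap X_{t-1}}e_j .
$$

There are two ways for $\sigma_t(q)$ to be nonzero.

(i) *$\pm q$ is a pattern of $p$.* This happens exactly when $p\in X_t$ and $s_k^t=\pm1$, with matching signs. Sufficiency is immediate from the definitions. Conversely, comparing entries gives $p\in X_{t-1}$ and $S=\mathcal N_p(A)\cap X_{t-1}$. We then have $\mathcal N_p(A)=R_p$: for $t=1$ because $S=R_p$, and for $t\ge2$ because $p\in X_1$. Since $Q_p\subseteq S\subseteq X_{t-1}$, we get $p\in X_t$. The aggregation factors now agree, so $s_k^t=\pm1$.

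(ii) *$\pm q$ is a pattern of some $a\ne p$.* The nonzero entries of $q$ outside position $p$ are all equal, whereas a pattern has different entries at $a$ and on $S$. Hence $S=\{p\}$. Since $Q_a\subseteq S$, this forces $a=i$ and $Q_i=\{p\}$. It also gives $\mathcal N_p(A)\cap X_{t-1}=\{i\}$. As $|Q_p|\ge2$, we conclude that $p\notin X_t$.

If all layers are clean, (3) holds. Otherwise let $t$ be the first layer that is not clean. By (i) and (ii), the clean formula fails in that layer only at the node $p\neq i$ with $Q_i=\{p\}$, and $p\notin X_t$. If $t=L$, then (3) still holds.

Suppose that $t<L$. By (i) and (ii), no label in layer $t$ equals $\pm e_p$. Every pattern of $p$ or of $i$ has a nonzero entry at $p$. By induction, no later label equals $\pm e_p$ or $\pm e_i$, so the left side of (3) is zero. The right side is also zero, because $Q_i\not\subseteq X_t$ gives $i\notin X_{t+1}$. This proves (3).

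Averaging (3) over graphs gives, for every network of depth $L$ and every $P$,

$$
\langle\Phi_L(m_i^{P,\psi}),e_i\rangle=\kappa(\psi)\,P(i\in X_L),\qquad\kappa(\psi)=v^\top s^L. \tag{4}
$$

For the true network, Assumption 3.1 gives $s^t_k=\mathbf 1[k=1]$ in every layer. Hence $\kappa(\psi^*)=v_1^*\ne0$.

**Step 3: comparing two events.** Let $B$ be the set of nodes reachable from $i$ in at most $L-1$ steps, where a step goes from $a$ to an element of $Q_a$. This set does not depend on $\epsilon$. Unrolling the definition of $X_L$ shows that $i\in X_L$ exactly when $\mathcal N_a(A)=R_a$ for all $a\in B$. Therefore

$$
\{i\in X_L\}=E\cap\{A_{il}=\epsilon\},
$$

where $E$ is the event that $A_{aj}=\mathbf 1[\theta^*_{aj}>0]$ for all $(a,j)\ne(i,l)$ with $a\in B$. The event $E$ involves neither $\epsilon$ nor $A_{il}$, and $P^*(E)>0$.

For the true model, (4) is thus nonzero for at least one $\epsilon$. So $m_i^*$ is a nonconstant element of $\mathbb R\oplus\mathcal V_L$. By the directness in Lemma A.1, an optimal learner must have depth $L$. Applying (4) to both models gives

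$$
\kappa(\psi)\,P^\theta(E)\,P^\theta(A_{il}=\epsilon)=v_1^*\,P^*(E)\,P^*(A_{il}=\epsilon),\qquad\epsilon=0,1 .
$$

Adding the two equations yields $\kappa(\psi)P^\theta(E)=v_1^*P^*(E)\ne0$. The equation for $\epsilon=1$ then gives $\theta_{il}=\theta^*_{il}$. ∎

### A.3. The true architecture identifies weights and views

Starred neurons are those of the true network.

**Lemma A.3.** *Under Assumption 3.1, each $z^{*t}_{a,k}(\cdot,A)$ is nonconstant. An equality $z^{*t}_{a,k}(\cdot,A)=\pm z^{*t}_{a',k'}(\cdot,A')$ implies that the sign is positive, $a=a'$, $k=k'$ and $C_a^t(A)=C_a^t(A')$. Consequently, the constant $1$ and the true layer-$t$ neurons, indexed by node, channel and view, are linearly independent.*

*Proof.* The last statement holds for $t=0$. Assume it for $t-1$, and expand $z^{*t}_{a,k}$ by (1). The coefficients of the channel-1 neurons are $(W_t^*)_{k1}$ at node $a$ and $\gamma_{|\mathcal N_a(A)|}(U_t^*)_{k1}$ at its neighbors. They are nonzero, so the function is nonconstant.

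Exactly one of these coefficients has absolute value among the numbers $|(W_t^*)_{k'1}|$. It determines $a$, $k$ and the sign. The remaining terms determine $\mathcal N_a(A)$ and the views $C_j^{t-1}(A)$ of the neighbors, and hence $C_a^t(A)$. Lemma A.1 now gives independence in layer $t$. ∎

*Proof of Theorem 5.2.* The implication from right to left is immediate. For the converse, we prove a statement about one node:

$$
P^*(|\mathcal N_i|\ge2)>0\ \text{ and }\ m_i^{P,\psi}=m_i^*\quad\Longrightarrow\quad\psi\text{ is equivalent to }\psi^*\text{ and }\mu_i=\mu_i^*. \tag{5}
$$

Fix $A^*$ with $P^*(A^*)>0$ and $|\mathcal N_i(A^*)|\ge2$.

First, each $z^{*t}_{i,k}(\cdot,A^*)$ equals, up to sign, a layer-$t$ pre-activation of the learner at some node and graph. For $t=L$, Lemma A.3 shows that its tanh occurs in $m_i^*$ with coefficient $v_k^*\mu_i^*(C_i^L(A^*))\ne0$. By Lemma A.1, it must occur, up to sign, among the learner's neurons. If the claim holds for some $t\geq2$, apply the same argument to the identity for $z^{*t}_{i,1}(\cdot,A^*)$. This function contains each $h^{*\,t-1}_{i,k}(\cdot,A^*)$ with coefficient $(W_t^*)_{1k}\ne0$, so the claim holds for $t-1$.

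Next, we align the layers from the bottom. Suppose that, after passing to equivalent weights, the learner's layers below $t$ equal the true ones. Expand an identity

$$
z^t_{p,k'}(\cdot,A)=\pm z^{*t}_{i,k}(\cdot,A^*)
$$

in the independent true neurons of layer $t-1$. On the right, the channel-1 coefficients are nonzero at $i$ and at its two or more neighbors, and the coefficient at $i$ differs from the others. On the left, the nonzero channel-1 coefficients away from $p$ are all equal. Hence $p=i$, and then $\mathcal N_i(A)=\mathcal N_i(A^*)$.

Comparing all coefficients shows that row $k'$ of $(W_t,U_t,b_t)$ is $\pm$ row $k$ of $(W_t^*,U_t^*,b_t^*)$. Distinct $k$ give distinct $k'$, by Assumption 3.1. The widths agree, so a signed permutation aligns layer $t$. This operation preserves the set of pre-activations up to sign, and the induction continues.

Once all hidden layers agree, Lemma A.3 gives $c=c^*$ and $v_k\mu_i(C)=v_k^*\mu_i^*(C)$ for every channel $k$ and view $C$. Summing over $C$ gives $v=v^*$, and then $\mu_i=\mu_i^*$. This proves (5). With the weights identified, Lemma A.3 gives $\mu_j=\mu_j^*$ at every other node. ∎

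## B. Proof of the Finite-Sample Guarantee

Norms of functions are $L^2$ norms under the input distribution.

**Lemma B.1.** *Fix the number of nodes, a node $i$, and $\nu,\eta,\psi^*$ as in Theorem 5.3. Let $\Psi$ be a compact set of weights of the true architecture. There is a constant $K$ such that*

$$
\|\mu_i-\mu_i^*\|_1+\operatorname{dist}(\psi,\psi^*)\le K\,\|m_i^{P,\psi}-m_i^{P^*,\psi^*}\|
$$

*for all $\psi\in\Psi$, all $P$, and all $P^*$ with $P^*(|\mathcal N_i|\ge2)\ge\eta$.*

*Proof.* Suppose not. Take a sequence of view laws and weights $(\mu_{(r)},\mu^*_{(r)},\psi_{(r)})$ for which the left side is $\varepsilon_r>0$ and the norm on the right is $o(\varepsilon_r)$. Replace $\psi_{(r)}$ by an equivalent vector nearest to $\psi^*$, and pass to a convergent subsequence. The $\varepsilon_r$ are bounded, so the limiting means agree. By (5), $\psi_{(r)}\to\psi^*$ and the two sequences of laws have a common limit $\mu^*$.

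Along a further subsequence,

$$
(\mu_{(r)}-\mu^*_{(r)},\ \psi_{(r)}-\psi^*)/\varepsilon_r\to(\dot\mu,\dot\psi)\ne0,\qquad\sum_C\dot\mu(C)=0 .
$$

For each $x$, the mean is continuously differentiable in the law and the weights. By Fatou's lemma, its derivative in the direction $(\dot\mu,\dot\psi)$ vanishes for almost every input, and by analyticity it vanishes everywhere. Write $z[C]$ for a pre-activation at view $C$, and $\dot z$ for its derivative in the direction $\dot\psi$. Then

$$
\dot c+\sum_{C,k}\big(\dot\mu(C)v_k^*+\mu^*(C)\dot v_k\big)\tanh z^{*L}_{i,k}[C]+\sum_{C,k}\mu^*(C)v_k^*\,\dot z^L_{i,k}[C]\,\tanh' z^{*L}_{i,k}[C]=0 .
$$

Since $\tanh'=1-\tanh^2$, each $\dot z^t$ lies in $\mathcal R_{t-1}$. By Lemmas A.1 and A.3, every coefficient above vanishes. So $\dot c=0$. Summing the coefficients of tanh over $C$ gives $\dot v=0$, and then $\dot\mu=0$. Also $\dot z_i^L=0$ at every view of positive $\mu^*$-probability. Fix a graph with such a view and with $|\mathcal N_i|\ge2$.

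Suppose that $\dot z_i^t=0$ on this graph, that is,

$$
\dot b_t+\dot W_th_i^{*\,t-1}+W_t^*\dot h_i^{t-1}+\gamma_{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\big(\dot U_th_j^{*\,t-1}+U_t^*\dot h_j^{t-1}\big)=0 .
$$

For $t\ge2$ we have $\dot h^{t-1}_{j,k}=\dot z^{t-1}_{j,k}\tanh' z^{*\,t-1}_{j,k}$. The same two lemmas show that $\dot b_t$, $\dot W_t$, $\dot U_t$ and $\dot z_i^{t-1}$ vanish. For $t=1$ the identity is affine in $x$, so $\dot b_1$, $\dot W_1$ and $\dot U_1$ vanish. Thus $\dot\psi=0$, a contradiction. ∎

*Proof of Theorem 5.3.* The hypotheses of (a) and (b) each force $N\geq3$. Put $J=nN/\delta$. The letter $K$ denotes constants with the permitted dependence.

**Uniform deviation.** Let $g=m_i^{P,\psi}-m_i^*$ and $\xi_i=y_i-m_i^*(x)$. Then $\widehat\Delta_i$ is the sample mean of $g^2-2\xi_ig$. Enlarge $M$ so that $|g|\le M$ for all models, and set $\lambda=1/(4M^2)$. For fixed $g$,

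$$
\mathbb E\,e^{-\lambda(g^2-2\xi_ig)}\le\mathbb E\,e^{-\lambda g^2/2}\le e^{-\lambda\|g\|^2/4}.
$$

By Markov's inequality, $\|g\|^2\le4\widehat\Delta_i+16M^2u/n$ with probability at least $1-e^{-u}$.

Under a $D$-sparse distribution, at most $N_1=1+D+\dots+D^{L'}$ nodes can influence node $i$, where $L'$ is the larger of the two depths. So $m_i^{P,\psi}$ is specified by a list of at most $N_1$ nodes, a distribution over graphs on that list, and $\psi$. The last two range over a compact set of fixed dimension. The mean is Lipschitz in them, with constant $K(1+\max_a\|x_a\|)$, where $a$ ranges over the list.

Take a net of mesh $J^{-2}$ for every node and list. There are at most $J^K$ net points in total. Apply the bound above to all of them with $u=\log(2J^K/\delta)$.

By Markov's inequality, with probability at least $1-\delta/2$, all sampled $\|x_a\|^2$ and $\xi_a^2$ are at most $KJ$. On this event, moving to the nearest net point changes both $\widehat\Delta_i$ and $\|g\|^2$ by at most $K/J\le K/n$. Hence, with probability at least $1-\delta$,

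$$
\|m_i^{P,\psi}-m_i^*\|^2\le4\widehat\Delta_i(P,\psi)+K\frac{\log J}n\qquad\text{for all }i,P,\psi. \tag{6}
$$

**Reduction to a fixed number of nodes.** Restrict $P$ and $P^*$ to the subgraph induced by the nodes that can influence $i$ in either model. Relabel so that $i=1$, and add isolated nodes until there are $2N_1$ nodes. This preserves both laws of the view at $i$. Because the features are independent and identically distributed, it also preserves the distance between the means. Lemma B.1 on $2N_1$ nodes, combined with (6), proves (a).

For (b), consider the nodes of the reduced graph that have no possible path of length at most $L-1$ to $i$ under $\theta^*$. Overwrite their rows of $\theta^*$ so that each has two entries equal to $\eta$. This changes neither $m_i^*$ nor row $i$, and now every row has two entries at least $\eta$.

The triples $(\theta,\theta^*,\psi)$ on $2N_1$ nodes with this property, with $\psi\in\Psi$ and with $\max_j|\theta_{ij}-\theta^*_{ij}|\ge\varepsilon$ form a compact set. The proof of Theorem 5.1 identifies row $i$ from the output at node $i$ alone. So the continuous function $\|m_i^{P^\theta,\psi}-m_i^*\|^2$ is at least some $c_\varepsilon>0$ on this set. If $\widehat\Delta_i\le0$ and $n\ge K_\varepsilon\log(N/\delta)$ with $K_\varepsilon$ large enough, the right side of (6) is smaller than $c_\varepsilon$. This proves (b). ∎

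## C. Proofs of the Negative Results

### C.1. Quantiles are locally constant

*Proof of Proposition 4.1.* All the quantiles in question are determined by which sets $\mathcal S$ of graphs satisfy $P^\theta(\mathcal S)\ge\tau$. There are finitely many polynomials $P^\theta(\mathcal S)-\tau$. None is identically zero, since each equals $-\tau$ or $1-\tau$ at $\theta=0$. Outside their zero sets, which have measure zero, their signs are locally constant. ∎

### C.2. ReLU learners fit with almost any edge probabilities

The construction uses two known ideas. GNNs can simulate color refinement (Morris et al., 2019), and nodes with identifiers can gather the whole input (Loukas, 2020). We combine these with an inversion in the group algebra of $S_N$.

*Proof of Theorem 4.2.* Let $H$ be the cycle $1\to2\to\dots\to N\to1$ with the extra edge $1\to3$. Color refinement starts from a constant color and repeatedly appends to each node's color the multiset of its neighbors' colors. In $H$, only node $3$ has two neighbors, and the other nodes lie at distinct distances from it. So all nodes of $H$ receive distinct colors, and its $N!$ relabelings $\pi H$ are distinct.

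For any graph $A$ on $N$ nodes, refinement on the disjoint union of $A$ and $H$ is stable after $2N$ rounds. Suppose that a node $p$ of $A$ then has the color of a node $a$ of $H$. By stability and the strong connectivity of $H$, all $N$ colors of $H$ occur in $A$, each exactly once. The color-preserving bijection is an isomorphism. So the color of $p$ determines

$$
I_{p,a}=\mathbf 1[A=\pi H\text{ for some }\pi\text{ with }\pi(a)=p].
$$

A ReLU GNN computes these indicators exactly. Indeed, only finitely many colors occur, sum aggregation of one-hot colors gives their counts, and layers with $U_t=0$ can compute any function on a finite set. Nonnegative values, including $x_p$, can be carried through all layers.

Next, node $p$ stores $I_{p,a}x_p=\operatorname{ReLU}(x_p+I_{p,a}-1)$ in a slot indexed by $a$. For $N$ rounds, each node adds its neighbors' slots to its own. If $A=\pi H$, slot $a$ of node $\pi(b)$ then holds

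$$
\big((\mathrm{Id}+H)^N\big)_{ba}\,x_{\pi(a)},
$$

and the coefficient is a known positive number.

Let $F$ be any ReLU perceptron from $\mathbb R^{N\times d}$ to $\mathbb R^N$. For each $b$, node $p$ divides its slots by the coefficients belonging to $b$, evaluates $F_b$, and multiplies the result by $I_{p,b}$. It then sums over $b$. The multiplication is exact, because all values are bounded by some $M$ and

$$
Iu=\operatorname{ReLU}(u+MI-M)-\operatorname{ReLU}(-u+MI-M)\qquad(I\in\{0,1\},\ |u|\le M).
$$

Let $S_N$ act on functions by $(\pi\star F)_{\pi(b)}(x)=F_b(x_{\pi(1)},\dots,x_{\pi(N)})$. Our network outputs $\pi\star F$ on the graph $\pi H$, and zero on all other graphs. Its mean is therefore

$$
\rho_\theta\star F,\qquad\rho_\theta=\sum_{\pi\in S_N}P^\theta(\pi H)\,\pi\in\mathbb R[S_N].
$$

The determinant of left multiplication by $\rho_\theta$ on $\mathbb R[S_N]$ is a polynomial in $\theta$. It equals $1$ at $\theta=H$, so $\rho_\theta$ is invertible for almost every $\theta$. The function $F=\rho_\theta^{-1}\star m$ is a linear combination of permuted copies of $m$, and hence a ReLU perceptron. This choice proves (a).

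For (b), recall that networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous functions on a compact set (Leshno et al., 1993). Approximate $m$ by a ReLU perceptron and apply (a). Then approximate each ReLU, uniformly on a sufficiently large interval, by a linear combination of tanh neurons, including a constant one. Absorb each combination into the next layer. The result has the form (1), and it converges to the ReLU GNN uniformly over inputs and graphs. Its mean under $P^\theta$ converges uniformly as well. ∎
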